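# Average Convergence Rate of Self-Adaptive Evolutionary Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary programming (EP) combines elitist selection with log-normal self-adaptation of the step size. This paper determines how fast this combination converges on smooth strongly convex functions in dimension $d$. For every population size, the expected error decays at most polynomially, so the average convergence rate (ACR) tends to zero. For one parent, at least two offspring and learning rate $\tau$, the function

$$G(b)=b-1+\exp\big(d^2\tau^2\,b(b-2)/2\big)$$

gives the exact exponents. The expected error is $t^{-\beta+o(1)}$, where $G(\beta)=2/d$. The expected time to reach error $\varepsilon$ is $\varepsilon^{-dG(1)/2+o(1)}$. Almost every run converges polynomially if $d\tau<1$ and at a stretched-exponential rate if $d\tau>1$. No learning rate gives linear convergence. With two or more parents, enough offspring and $d\tau$ above an explicit bound, the expected time falls to $\Theta(\ln(1/\varepsilon))$, although the ACR remains $\Theta(\ln t/t)$.

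**Highlights**

- Self-adaptive EP has a sublinear ACR for every population size, even on the sphere function.
- With one parent, the exponents of the expected error, the expected hitting time and individual runs are determined exactly. The last has a phase transition at $d\tau=1$.
- A second parent can reduce the expected hitting time exponentially.

## 1. Introduction

An evolutionary algorithm in a continuous space must shrink its mutations as it approaches the optimum. The average convergence rate [1] measures how well it does so, through the geometric mean of the factors by which the expected error falls. Chen and He [2] showed that the ACR of elitist EP tends to zero under a fixed mutation distribution with bounded density. They also showed that it stays positive if a fixed relative improvement always has probability bounded away from zero.

Their examples of the second kind set the step size from the distance to the optimum, which a black-box algorithm does not know. In practice EP uses *self-adaptation* [3, 4]. Each individual carries a step size, which its offspring inherit after multiplication by a log-normal factor. The self-adaptive $(\mu+\lambda)$ evolution strategy (ES) uses the same mechanism [5]. This paper asks three questions about it. Does it give a linear ACR? If not, what is its true speed? Does a population of parents help?

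The first answer is no. Occasionally an offspring lands much closer to the optimum than its step size. Elitism preserves it, and its step size cannot be corrected until one of its own offspring succeeds. With one parent, the resulting delays dominate both the expected error and almost every run, and their exponents can be computed. With several parents, a long delay requires all of them to be trapped together. This can be rare enough to give a logarithmic expected hitting time, but it still rules out a linear ACR.

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 proves that the ACR is sublinear. Sections 5 and 6 analyze one parent and several parents, respectively. Section 7 examines the role of the dimension, and Section 8 concludes.

## 2. Literature Review of Step-Size Adaptation

Linear convergence is well established for success-based rules. Jägersküpper [6] analyzed the (1+1) ES with the one-fifth rule on the sphere. Akimoto et al. [7] and Morinaga et al. [8] treated classes that include smooth strongly convex functions. Jägersküpper and Witt [9] studied the $(\mu+1)$ ES with that rule. All these algorithms reduce the step size in response to failures.

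For non-elitist selection, Semenov and Terkel [10] studied self-adaptation using a Lyapunov function and simulation. Auger [11] proved log-linear behavior of the self-adaptive $(1,\lambda)$ ES on the sphere. Hansen [12] analyzed self-adaptation on linear functions. Touré et al. [13] and Gissler [14] obtained linear rates for strategies with recombination. In these algorithms a parent never survives a generation.

For elitist self-adaptation, the survival of badly adapted parents is a long-standing argument in favor of non-elitist selection [3, 5]. Liang et al. [15] observed a loss of step-size control in EP experimentally. Rudolph [16] proved that adaptive mutation can cause premature convergence on a multimodal function. Tarłowski related vanishing success probabilities to slow convergence [17], and compared exponential convergence of means, trajectories and hitting times [18]. To our knowledge, the rates proved below were not known even on the sphere.

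The proofs use several classical ideas. Progress is measured by sublevel-set volume, as in pure adaptive search [19]. Upper bounds use exponential drift functions [20], with a penalty for a badly adapted step size as in [7]. Lower bounds use Cramér's change of measure. A sublinear exponent determined by a moment equation is familiar from random walks in random environments [21].

## 3. Definitions and Assumptions

### 3.1 Performance Measures

Let $f:\mathbb R^d\to\mathbb R$ be strongly convex with a Lipschitz gradient. After a translation, its minimizer is $0$ and its minimum is $0$. The error $e(X)$ of a population is its smallest $f$-value. For the population $X_t$ in generation $t$, put

$$e_t=\mathbb E\,e(X_t),\qquad ACR_t=1-(e_t/e_0)^{1/t},\qquad T_\varepsilon=\min\{t:e(X_t)\le\varepsilon\}.$$

Following [2], the ACR is *linear* if $\liminf ACR_t>0$ and *sublinear* if $ACR_t\to0$. A run *converges linearly* if $\liminf t^{-1}\ln(1/e(X_t))>0$.

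### 3.2 Self-Adaptive Evolutionary Programming

**Algorithm 1: $(\mu+k\mu)$ self-adaptive EP with learning rate $\tau>0$.**

1. Start from a fixed population $X_0$ of $\mu$ individuals $(x,\sigma)$, with $x\ne0$ and $\sigma>0$.
2. Each parent independently creates $k$ offspring $(y,\sigma')$ by
$$\sigma'=\sigma e^{\tau N},\qquad y=x+\sigma'Z,\qquad N\sim\mathcal N(0,1),\quad Z\sim\mathcal N(0,I_d).$$
3. Keep the $\mu$ best of all parents and offspring (*truncation selection*), and return to step 2.

### 3.3 Notation

Constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They may depend on $f$, $X_0$ and fixed parameters, but not on time or the current state. The relation $\asymp$ means equality up to such constant factors.

Define $v(x)=\operatorname{vol}\{y:f(y)<f(x)\}$. The assumptions on $f$ give

$$f(x)\asymp|x|^2,\quad |\nabla f(x)|\asymp|x|,\quad v(x)\asymp|x|^d,\quad \operatorname{vol}\{v<w\}=w. \tag{1}$$

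The last identity holds because the volume of a sublevel set is continuous and strictly increasing in the level. Thus $v$ ranks points as $f$ does, and it maps Lebesgue measure to Lebesgue measure on $(0,\infty)$.

Step sizes are also measured as volumes. Put

$$u=\sigma^d,\qquad s=d^2\tau^2,\qquad \omega=(2\pi)^{-d/2}.$$

Before selection, $\ln(u'/u)$ has law $\mathcal N(0,s)$. Its density is denoted by $\varphi$.

## 4. General Theoretical Study of Self-Adaptation

### 4.1 Sublinear ACR for Every Population Size

The first theorem allows two extensions of Algorithm 1, so that it covers classical and fast EP [4].

- **Mutation.** An individual may have $d$ step sizes, with $\sigma_j'=\sigma_j\exp(\tau N+\tilde\tau N_j)$ for independent standard normal variables. The offspring is $y_j=x_j+\sigma_j'Z_j$ or $y_j=x_j+\sigma_jZ_j$. The vector $Z$ may have any positive, continuous and bounded density, such as a Cauchy density. Here $u=\prod_j\sigma_j$.
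- **Stochastic elitist selection.** A best candidate always survives. When it is unique, every set of $\mu$ candidates containing it is selected with probability at least some fixed $\pi_0>0$.

The EP tournament has the second property when opponents are drawn with replacement from all candidates, equal fitness counts as a win, and equal scores are decided by fitness. Indeed, a prescribed set is selected if its members meet only themselves and all other candidates meet only the best one.

**Theorem 1.** *For all $\mu,k\ge1$, under truncation or stochastic elitist selection, $e_t\ge ct^{-C}$ for all $t\ge1$. Hence $ACR_t=O(\ln t/t)$. Under truncation selection one may take $C=\mu+2/d$.*

*Proof.* Since the mutation density is bounded, an offspring $y$ of a parent with step volume $u$ satisfies

$$\Pr(v(y)<w)\le Cw/u. \tag{2}$$

It suffices to consider large $t$. The level $w$ chosen below is then smaller than every initial value of $v$.

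*Truncation selection.* Consider the following event in the first generation. Every new step size is between one and two times its parent's, the first offspring of each parent has $v\in(w/2,w)$, and all other offspring have $v>w$. This event has probability at least $cw^\mu$. By (2), the resulting population changes with probability at most $Cw$ per generation. Taking $w=c/t$ keeps it unchanged until time $t$ with probability at least $1/2$. By (1), $e_t\ge cw^{\mu+2/d}$.

*Stochastic elitist selection.* Use the same event, but with only one offspring $\hat x$ in $\{w/2<v<w\}$. It has probability at least $cw$, and we condition on it. Let $\vartheta$ be the next generation in which an offspring has $v<w$. Until then, $\hat x$ remains the best individual.

Let $\Psi_n$ be the sum of $1/u$ over $X_n$. Let $\Xi_n=1+\sum u/u'$, summed over the offspring of $X_n$. The $\Xi_n$ are independent and identically distributed with finite mean. Adding their offspring to any set of parents multiplies its sum of $1/u$ by at most $\Xi_n$.

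Call a block of $\mu$ generations a *renewal* if every individual at its end has $\hat x$ as its ancestor at its start, counting $\hat x$ as its own ancestor. If selection keeps as many such individuals as possible, their number at least doubles in each generation until it equals $\mu$. So a block starting before $\vartheta$ is a renewal or contains $\vartheta$ with conditional probability at least $\pi_0^\mu$.

Take $\ell=\lceil C\ln t\rceil$ with $C$ large. With probability at least $3/4$, every window of $\ell$ generations between time $1$ and $\min(t,\vartheta-1)$ contains a renewal. On this event, for $1\le n<\min(t,\vartheta)$,

$$\Psi_n\le\Pi_n:=C\prod_{i=\max(1,n-\ell)}^{n-1}\Xi_i .$$

Since $\mathbb E\Pi_n\le t^C$, (2) gives $\Pr(\vartheta\le t)\le1/4+Cwt^{C+1}$. This is at most $1/2$ for $w=t^{-C'}$ with $C'$ large. Therefore $e_t\ge cw^{1+2/d}$. ∎

Theorem 1 relies on a rare event. The rest of the paper concerns Algorithm 1, and determines how such events accumulate during a run.

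### 4.2 Successful Generations and Waiting Times

**Lemma 1.** *Let $y$ be an offspring of $x$. Conditionally on its step volume $u'$, the following hold for all $w>0$.*

1. *The variable $v(y)$ has a density bounded by $\omega/u'$.*
2. *If $v(x)\le w$, this density is at least $(\omega/u')\exp(-C(w/u')^{2/d})$ on $(0,w)$.*
3. *$\Pr(v(y)<w)\le Cw/v(x)$.*
4. *If $v(x)\le w$, then $\Pr(v(y)<w)\ge c\min(1,w/u')$.*

*Proof.* The density of $y$ is $(\omega/u')\exp(-|y-x|^2/(2\sigma'^2))$. The convex set $K=\{v\le w\}$ has diameter at most $Cw^{1/d}$. Together with (1), this proves parts 1 and 2.

Part 3 is trivial if $w\ge cv(x)$. Otherwise, for small $c$, the set $K$ lies in $\{|y|\le|x|/2\}$. There the density is at most $C|x|^{-d}$ for every $\sigma'$.

For part 4, let $r=\min(1,\sigma'w^{-1/d})$. The set $x+r(K-x)$ lies in $K$, has volume $\min(w,u')$, and is within distance $C\sigma'$ of $x$. ∎

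Let $V$ be the largest value of $v$ in the population. A generation is *successful* if some offspring has $v(y)<V$. Almost surely, no other generation changes the population. By Lemma 1 and $\mathbb E[u/u']=e^{s/2}$, the success probability $p$ satisfies

$$p\asymp\min(1,V/u_{\min}),\qquad p\sim k\omega e^{s/2}\sum_{i=1}^{\mu}\frac V{u_i}\quad\text{as }u_{\min}/V\to\infty. \tag{3}$$

The second relation follows by dominated convergence and is uniform in the state.

From now on, the index $n$ counts successful generations. The population after $n$ successes is created at time $t_n$ and lasts for $W_n=t_{n+1}-t_n$ generations. Given the sequence of these populations, the $W_n$ are independent geometric variables with parameters $p_n$. Conditionally on that sequence,

$$\mathbb EW_n=1/p_n,\qquad \mathbb EW_n^b\le C_bp_n^{-b},\qquad \Pr(W_n\le z)\le zp_n. \tag{4}$$

For small step sizes the landscape is nearly linear. The variable $\zeta=-\langle\nabla f(x),Z\rangle/|\nabla f(x)|$ is standard normal, and

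$$\frac{f(x)-f(y)}{\sigma|\nabla f(x)|}=e^{\tau N}\zeta+O\Big(\frac{\sigma}{|x|}e^{2\tau N}|Z|^2\Big). \tag{5}$$

Thus, as $\sigma/|x|\to0$, a parent and its offspring are ranked by their *gains* $0,e^{\tau N_1}\zeta_1,\dots,e^{\tau N_k}\zeta_k$ with probability tending to one, uniformly in $x$.

## 5. Theoretical Analysis of Single-Parent EP

### 5.1 The Effect of One Success

Let $\mu=1$. The quantity $Y=\ln(u/v)$ measures the excess of the step size. A success changes it to

$$Y'=Y+A+B,\qquad A=\ln(u'/u),\qquad B=\ln(v/v')\ge0.$$

The law of $(A,B)$ is always taken conditionally on success. Let $\nu$ be the product of $\mathcal N(-s,s)$ and the exponential law with mean one.

**Lemma 2.** *The following hold uniformly in the parent's position.*

1. *$\mathbb Ee^{\theta|A|+\eta B}\le C_{\theta,\eta}$ for all $\theta>0$, $\eta<1$ and all $Y$.*
2. *For every compact set $K$ and $\delta>0$, the law of $(A,B)$ is at least $e^{-\delta}\nu$ on $K$ when $Y$ is large enough.*
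3. *As $Y\to-\infty$, we have $p\to1-2^{-k}$, and $A$ converges in law to a variable $A^-$. If $k\ge2$, then $\mathbb EA^->0$.*
4. *If $Y\ge-L$, then $\Pr(A\ge0,\ B\ge z)\ge c_{L,z}>0$ for every $z>0$.*

*Proof.* A union bound and parts 1 and 3 of Lemma 1 give

$$\Pr(A\in da,\ B>z)\le\frac kp\,\varphi(a)\min(\omega e^{-Y-a},C)\,e^{-z}\,da .$$

By (3), this is at most $C\varphi(a)(1+e^{-a})e^{-z}\,da$, which proves part 1.

For part 2, fix one offspring. By Lemma 1(2), its pair of increments has density at least $(1-o(1))\,\omega e^{-Y}\varphi(a)e^{-a}e^{-z}$ for $(a,z)\in K$ with $z>0$. The other offspring fail with probability $1-o(1)$. Sum over the $k$ offspring, use $\varphi(a)e^{-a}=e^{s/2}\varphi(a+s)$, and divide by $p$ using (3).

For part 3, (5) gives both limits. The density of $A^-$ is proportional to

$$\varphi(a)\Pr(e^{a/d}\zeta_1>M),\qquad M=\max(0,e^{\tau N_2}\zeta_2,\dots,e^{\tau N_k}\zeta_k).$$

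If $k\ge2$, then $\Pr(M>0)>0$, so the second factor is strictly increasing in $a$. Since $\varphi$ is even, the mean is positive.

For part 4, require $\ln(u'/u)\in[0,1]$ for all offspring and $v(y)<ve^{-z}$ for the first. By Lemma 1(2) and (3), this has probability at least $ce^{-Y}\ge c'p$. ∎

Part 2 implies convergence to $\nu$ in total variation, and part 1 gives uniform integrability. Hence, for $b<1+\gamma$,

$$\lim_{Y\to\infty}\mathbb E\,e^{b(A+B)-\gamma B}=\frac{e^{sb(b-2)/2}}{1+\gamma-b}. \tag{6}$$

This limit is less than one exactly when $G(b)<\gamma$, where

$$G(b)=b-1+e^{sb(b-2)/2}.$$

Note that $G(b)<\gamma$ already implies $b<1+\gamma$.

The function $G$ is strictly convex, with $G(0)=0$, $G'(0)=1-s$ and $G(1)=e^{-s/2}$. Let $\alpha$ be its largest zero. Then $\alpha=0$ if $s\le1$, and $0<\alpha<1$ if $s>1$. Both $G$ and $G'$ are positive on $(\alpha,\infty)$. Let $\beta$ be the unique positive solution of $G(\beta)=2/d$.

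### 5.2 Upper and Lower Estimates of the Waiting Times

**Lemma 3.** *Let $k\ge2$. There is $\theta>0$ such that, in every state,*

$$\mathbb Ee^{-\theta Y'}\le\rho e^{-\theta Y}+C. \tag{7}$$

*Suppose also that $b>0$, $\gamma\ge0$ and $G(b)<\gamma$. Then $\mathbb E[v_n^\gamma W_n^b]$ is at most $C\rho^n$ if $\gamma>0$, and at most $C$ if $\gamma=0$.*

*Proof.* Since $\mathbb EA^->0$, we can choose $\theta>0$ with $\mathbb Ee^{-\theta A^-}<1$. As $B\ge0$, parts 1 and 3 of Lemma 2 give $\mathbb Ee^{-\theta Y'}\le\rho e^{-\theta Y}$ for sufficiently negative $Y$. For all other $Y$ the expectation is bounded. This proves (7).

Put $h(Y)=e^{bY}+e^{-\theta Y}\ge1$. After weighting by $e^{-\gamma B}$, the first term contracts in expectation for large $Y$, by (6). The second contracts for very negative $Y$. In each case the other term contributes $o(h(Y))$, by Lemma 2(1). Thus, for some $L$,

$$\mathbb E[e^{-\gamma B}h(Y')]\le\rho h(Y)+C\,\mathbf 1\{|Y|\le L\}. \tag{8}$$

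If $\gamma=0$, this gives $\sup_n\mathbb Eh(Y_n)<\infty$.

If $\gamma>0$, Lemma 2(4) gives $\mathbb Ee^{-\gamma B}\le1-c$ for $|Y|\le L$. With $M=C/c$,

$$\mathbb E[v'^\gamma(M+h(Y'))]\le v^\gamma(M+\rho h(Y))\le\frac{M+\rho}{M+1}\,v^\gamma(M+h(Y)). \tag{9}$$

Finally, (3) and (4) bound the conditional mean of $W_n^b$ by $Ch(Y_n)$. ∎

The next lemma shows how a sequence of successes builds up a long wait.

**Lemma 4.** *Let $k\ge1$ and $b>\alpha$. Put $m=e^{-sb(b-2)/2}$ and $D=mG'(b)>0$. For every $\delta>0$ there is $Y^*$ such that, uniformly over starting states with $Y_0\ge Y^*$ and for all large $n$,*

$$\Pr\big(Y_n\ge n(D-\delta),\ \ v_n\ge v_0e^{-n(m+\delta)}\big)\ge e^{-n(bD-G(b)m+\delta)}.$$

*Proof.* Define $\nu_b(da,dz)=e^{b(a+z)-G(b)z}\nu(da,dz)$. This is the product of $\mathcal N(s(b-1),s)$ and the exponential law with mean $m$. Under it, $A+B$ has mean $s(b-1)+m=D$.

Fix $0<\eta<D$. Choose a compact box $K$ with $\nu_b(K)\ge e^{-\eta}$, so large that conditioning on $K$ changes the means of $A+B$ and $B$ by at most $\eta$. Call the conditioned law $\nu_b^K$. By Lemma 2(2), there is $Y^*\ge0$ such that, whenever $Y\ge Y^*$, the law of $(A,B)$ is at least

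$$e^{-2\eta}e^{-b(a+z)+G(b)z}\,\nu_b^K(da,dz). \tag{10}$$

Consider $n$ independent increments with law $\nu_b^K$. Let $E$ be the event that all partial sums of $A+B$ are nonnegative, and that the final averages of $A+B$ and $B$ are within $2\eta$ of $D$ and $m$. A random walk with positive mean stays nonnegative forever with positive probability. With the law of large numbers, this gives $\Pr(E)\ge c$ for large $n$.

Along every path in $E$, the value of $Y$ stays at least $Y^*$, so (10) applies at every step. The algorithm therefore realizes $E$ with probability at least $c\exp(-n(bD-G(b)m+O(\eta)))$. Taking $\eta$ small completes the proof. ∎

### 5.3 Exact Exponents

**Theorem 2.** *Let $\mu=1$, $k\ge2$, $d\ge1$ and $\tau>0$. From every non-optimal initial individual, the following hold.*

1. *The expected error and the ACR satisfy*
$$e_t=t^{-\beta+o(1)},\qquad ACR_t\sim\beta\,\frac{\ln t}{t}.$$
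2. *As $\varepsilon\to0$,*
$$\mathbb ET_\varepsilon=\varepsilon^{-\frac d2\exp(-d^2\tau^2/2)+o(1)}.$$
3. *Almost surely, $\ln(1/e(X_t))=t^{\alpha+o(1)}$. Since $\alpha<1$, almost no run converges linearly.*
4. *If $d\tau<1$, then almost surely $e(X_t)=t^{-2/(d(1-d^2\tau^2))+o(1)}$.*

*Proof.* By Lemma 2(4), for any $Y^*$ the first success leads with positive probability to a state with $Y\ge Y^*$ and $v\ge c$. In parts 1 and 2, Lemma 4 is applied from such a state.

(1) Let $\gamma=2/d$ and $0<b<\beta$, so that $G(b)<\gamma$. If $t_n\le t<t_{n+1}$, monotonicity of $v_j$ gives

$$t\,v_n^{\gamma/b}\le\sum_{j\ge0}W_jv_j^{\gamma/b}.$$

By Lemma 3 the sum has a finite $b$-th moment. This uses Minkowski's inequality for $b\ge1$ and subadditivity for $b<1$. Since $e(X_t)\asymp v_n^\gamma$, we get $e_t\le Ct^{-b}$.

For the lower bound, apply Lemma 4 with $b=\beta$ and $n=\lceil(\ln t+C)/(D-\delta)\rceil$. By (3) and (4), the state reached lasts for more than $t$ generations with probability at least $1/2$. Since $G(\beta)=\gamma$,

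$$e_t\ge c\,e^{-n(\beta D-\gamma m+\delta)}\,e^{-\gamma n(m+\delta)}\ge c\,t^{-\beta-O(\delta)}.$$

Let $\delta\to0$. The formula for $ACR_t$ then follows from its definition.

(2) For $\gamma>G(1)$, Lemma 3 with $b=1$ gives

$$\mathbb ET_\varepsilon=\sum_n\mathbb E[W_n\mathbf 1\{f(x_n)>\varepsilon\}]\le C\varepsilon^{-d\gamma/2}\sum_n\mathbb E[W_nv_n^\gamma]\le C\varepsilon^{-d\gamma/2}.$$

For the lower bound, apply Lemma 4 with $b=1$ and $n=\lfloor(\frac d2\ln\frac1\varepsilon-C)/(m+\delta)\rfloor$. For large $C$, the state reached has error greater than $\varepsilon$. Its mean waiting time is at least $ce^{n(D-\delta)}$. Hence

$$\mathbb ET_\varepsilon\ge c\,e^{n(G(1)m-2\delta)}\ge c\,\varepsilon^{-dG(1)/2+O(\delta)}.$$

(3) Lemma 3, with $\gamma=1$ and small $b$, gives $\mathbb Ev_n\le C\rho^n$. Lemma 2(1) gives $\mathbb Ev_n^{-1/2}\le C^{n+1}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

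$$cn\le\ln(1/v_n)\le Cn\quad\text{for all large }n.$$

It therefore suffices to show that $\ln t_n/\ln n\to1/\alpha$, where $1/0=\infty$.

Suppose first that $0<b<\alpha$. Lemma 3 with $\gamma=0$ and subadditivity give $\mathbb Et_n^b\le Cn$. Applying Borel–Cantelli along powers of two yields $\limsup\ln t_n/\ln n\le1/b$.

Now fix $b>\alpha$ and a small $\delta>0$. Divide the first $n$ successes into blocks of length $\lceil\ln^2n\rceil$. Call a block *regular* if $e^{-\theta Y}\le n^3$ at its start. By (7), all blocks are regular except with probability $O(n^{-2})$.

For large $n$, iterating (7) bounds the conditional mean of $e^{-\theta Y}$ at the midpoint of a regular block by a constant. So $Y\ge-L$ there with probability at least $1/2$, for a constant $L$. By Lemma 2(4), the next success gives $Y\ge Y^*$ with probability at least $c$. Then apply Lemma 4 for

$$r=\big\lfloor(1-\delta)\ln n/(bD+\delta)\big\rfloor$$

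steps, and use $G(b)>0$ and (4). With conditional probability at least $cn^{-1+\delta}$, the block contains a state with $Y\ge r(D-\delta)$ and waiting time at least $ce^{r(D-\delta)}$.

The probability that no block contains such a state is at most

$$O(n^{-2})+\exp(-cn^\delta/\ln^2n),$$

which is summable. Letting $\delta\to0$ gives $\liminf\ln t_n/\ln n\ge1/b$. Letting $b\to\alpha$ in the two bounds proves part 3. The argument also shows that $\sup_nY_n=\infty$ almost surely.

(4) Since $G'(0)=1-s>0$, there is $\eta>0$ with $G(-\eta)<0$. By (6), $e^{-\eta Y_n}$ is a supermartingale while $Y_n\ge L$, for any sufficiently large $L$. From a state with $Y\ge L+z$, the probability of ever falling below $L$ is thus at most $e^{-\eta z}$. As $\sup_nY_n=\infty$, it follows that $Y_n\to\infty$ almost surely.

By Lemma 2, the conditional means of $A$ and $B$ then tend to $-s$ and $1$, and their conditional variances are bounded. The strong law for martingales gives

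$$Y_n/n\to1-s,\qquad \ln(1/v_n)/n\to1.$$

By (4) and Borel–Cantelli, $n^{-2}\le p_nW_n\le n^2$ for all large $n$. Hence $\ln W_n\sim(1-s)n$, and so $\ln t_n\sim(1-s)n$. The claim follows from (1). ∎

Theorem 2 shows that the expected hitting time is exponential in the number of required digits. None of the exponents depends on the condition number of $f$ or on the number of offspring. The lower bounds in parts 1 and 2 also hold for $k=1$, because their proofs do not use Lemma 3.

### 5.4 Restoring a Linear ACR

The long waits occur because a failure leaves the step size unchanged. Borrowing the failure update of success-based rules [6, 7] removes them.

**Theorem 3.** *Let $\mu=1$ and $k\ge2$. Modify Algorithm 1 by multiplying the parent's step size by $\kappa<1$ after each unsuccessful generation. If $\kappa$ is sufficiently close to one, the ACR is linear.*

*Proof.* Count all generations. The increments are now $(A,B)$ with probability $p$, and $(d\ln\kappa,0)$ otherwise.

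As $Y\to\infty$, we have $p\to0$, so $\mathbb Ee^{(Y'-Y)/2}\to\kappa^{d/2}<1$ by Lemma 2(1). As $Y\to-\infty$, the increment of $\ln u$ converges in law to a variable with mean $(1-2^{-k})\mathbb EA^-+2^{-k}d\ln\kappa$. This is positive for $\kappa$ close to one.

Thus (8) holds with $b=1/2$, $\gamma=2/d$ and a small $\theta$. For bounded $Y$, the volume halves with probability at least $c$, by (3) and Lemma 2(4). So (9) holds in every generation, and $e_t\le C\rho^t$. ∎

In this algorithm the success probability still has infimum zero over the states $(x,\sigma)$. When step sizes are part of the state, that property alone does not determine the type of the ACR.

## 6. Theoretical Analysis of Population-Based EP

With several parents, a trapped individual can be overtaken by the others.

**Theorem 4.** *For every $\mu\ge2$ and $\tau>0$ there is $k_0(\mu,\tau)$ such that Algorithm 1 with $k\ge k_0$ has $ACR_t=\Theta(\ln t/t)$. If in addition*

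$$d^2\tau^2>2\ln\frac{\mu^2}{\mu-1}, \tag{11}$$

*then $\mathbb ET_\varepsilon=\Theta(\ln(1/\varepsilon))$.*

*Proof.* Write $\mathbb E^+$ for the expectation over one generation conditionally on success. Primes denote values after that generation. A *family* is a parent together with its offspring. Let $\bar v$ be the geometric mean of the values $v(x_i)$, and put

$$S=\sum_i\frac{|x_i|}{\sigma_i},\qquad R=\frac{V}{\min_iv(x_i)},\qquad Q=\frac V{\bar v},\qquad U=\frac{u_{\min}}{\bar v}.$$

Both $V$ and $\bar v$ are nonincreasing, and $1\le Q\le R^{1-1/\mu}$.

**Step 1: small step sizes recover.** We show that

$$\mathbb E^+S'\le S/2+C. \tag{12}$$

First rank one family by the gains in (5). Let $\Sigma$ be the sum of $e^{-\tau N}$ over its $\mu$ best members, with $N=0$ for the parent. An offspring has gain at least $\ln k$ with probability at least

$$\Pr(\zeta\ge1)\Pr(\tau N\ge\ln\ln k)=k^{-o(1)}.$$

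So at least $\mu$ offspring have such a gain, except on an event of probability $\exp(-k^{1-o(1)})$. When they do, $\Sigma\le\mu\max_j|\zeta_j|/\ln k$, and this bound has mean $O(\mu/\sqrt{\ln k})$. The exceptional event contributes $o(1)$ to $\mathbb E\Sigma$ by Cauchy–Schwarz. Choose $k_0\ge\mu$ so that $\mathbb E\Sigma\le1/8$ for all $k\ge k_0$, and fix such a $k$.

Survivors from a family are among its $\mu$ best members, and every offspring satisfies

$$|y|/\sigma'\le e^{-\tau N}|x|/\sigma+|Z|.$$

By (5) and uniform integrability, there is $L$ with the following property. If $|x_i|/\sigma_i\ge L$, then $p\ge1/2$, and family $i$ contributes at most $|x_i|/(4\sigma_i)$ to the unconditional mean of $S'$. Its contribution to $\mathbb E^+S'$ is then at most $|x_i|/(2\sigma_i)$.

If $|x_i|/\sigma_i<L$, the parent contributes at most $L$. Each of its offspring contributes at most

$$p^{-1}\,\mathbb E\big[(Le^{-\tau N}+|Z|)\mathbf 1\{v(y)<V\}\big]\le Cp^{-1}\min(1,V/u_i)\le C.$$

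Here we used the boundedness of $(1+|z|)e^{-|z|^2/2}$ and (3). This proves (12), and hence $\sup_n\mathbb ES_n<\infty$.

**Step 2: successes give geometric progress.** Suppose that $S\le L'$, for a constant $L'$. Then $v(x_i)\le C_1u_i$ for every $i$. Consider the parent with the smallest $u_i$.

If $u_{\min}\ge V/(2C_1)$, Lemma 1(2) shows that it produces an offspring with $v<V/2$ with probability at least $cV/u_{\min}\ge c'p$. Otherwise this parent has $v\le V/2$, and Lemma 1(4) gives probability at least $c$. In both cases, a success halves $\bar v^{\,\mu}$ with conditional probability bounded below.

Fix $\eta>0$. Choose $L'$ so that (12) gives $\mathbb E^+S'\le3S/4$ whenever $S>L'$. For sufficiently large $M$, the two cases $S>L'$ and $S\le L'$ then yield

$$\mathbb E^+[\bar v'^{\,\eta}(M+S')]\le\rho\,\bar v^{\,\eta}(M+S).$$

Since $\mathbb ES_j$ is bounded,

$$\mathbb E(\bar v_n/\bar v_j)^\eta\le C_\eta\,\rho_\eta^{\,n-j}\qquad(0\le j\le n). \tag{13}$$

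**Step 3: the spread of the population has bounded moments.** In a successful generation let $J=V'/v(y)$, where $y$ is the best offspring. Put $J=0$ otherwise. We claim that

$$\mathbb EJ^a\le C_a\,p\qquad(0<a<1), \tag{14}$$

and that the same bound holds if one specified offspring is deleted before selection.

It suffices to bound $\mathbb E[(V'/v(y))^a\mathbf 1\{v(y)<V\}]$ for an offspring $y$ of each parent $i$. If $u_i\ge V$, Lemma 1(1) gives the bound $CV/u_i\le Cp$.

If $u_i<V$, then $p\ge c$. Put $z_i=\max(u_i,v(x_i))$. The family has at least $\mu$ members, even after a deletion. By (1),

$$V'\le Cz_i\big(1+\max_je^{\tau N_j}|Z_j|\big)^d,$$

so $V'/z_i$ has bounded moments of every order. By parts 1 and 3 of Lemma 1, $z_i/v(y)$ has bounded moments of every order below one. Hölder's inequality proves (14).

Let $J_j$ be the value of $J$ at the $j$-th success, with $J_0=R_0$. Suppose that the best individual after $n$ successes was born at success $j$. Then $R_n\le J_j$ and $\bar v_n\ge V_j/J_j\ge\bar v_j/J_j$. Therefore

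$$R_n^a\le\sum_{j=0}^nJ_j^{a+\eta}(\bar v_n/\bar v_j)^\eta.$$

Take $0<\eta<1-a$. Hölder's inequality, (13) and (14) give

$$\sup_n\mathbb ER_n^a<\infty\qquad(0<a<1). \tag{15}$$

**Step 4: large step sizes recover.** Set $a=1-1/\mu$, and fix one offspring $(y,u')$. Let $w_1\le\dots\le w_\mu$ be the smallest values of $v$ among all other candidates. They are independent of $(y,u')$. Put

$$Q^y=w_\mu/(w_1\cdots w_\mu)^{1/\mu}.$$

Almost surely, $y$ survives exactly when $v(y)<w_\mu$. In that case $U'\le u'/(w_1\cdots w_{\mu-1}v(y))^{1/\mu}$. The factor $u'$ cancels against the density bound in Lemma 1(1), so

$$\mathbb E\big[U'\mathbf 1\{y\text{ survives}\}\mid w_1,\dots,w_\mu\big]\le\frac{\omega\int_0^{w_\mu}z^{-1/\mu}dz}{(w_1\cdots w_{\mu-1})^{1/\mu}}=\frac{\omega\mu}{\mu-1}\,Q^y.$$

If no other offspring succeeds, then $Q^y=Q$. Otherwise $Q^y\le(w_\mu/w_1)^a\le R^a+(J^y)^a$, where $J^y$ is $J$ computed without $y$. By (14), $\mathbb EQ^y\le Q+CpR^a$.

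Every success has a surviving offspring. Summing over all $k\mu$ offspring and dividing by $p$ gives

$$\mathbb E^+U'\le\frac{k\omega\mu^2}{\mu-1}\,\frac Qp+CR^a.$$

For each $\delta>0$, (3) implies

$$\frac1p\le(1+\delta)\frac{e^{-s/2}u_{\min}}{k\omega V}+C_\delta.$$

Since $Qu_{\min}/V=U$ and $Q\le R^a$,

$$\mathbb E^+U'\le qU+CR^a,\qquad q=(1+\delta)\frac{\mu^2e^{-s/2}}{\mu-1}. \tag{16}$$

**Step 5: the ACR.** By (3), the conditional mean of $W_n$ is at most $C(1+U_n)$. For any $\tau$, (15) and (16) therefore give $\mathbb EW_n\le C^{n+1}$. For $0<b\le1/2$, Cauchy–Schwarz and (13) yield

$$\mathbb E[W_n^b\bar v_n^{\,2/d}]\le(\mathbb EW_n)^b\,(\mathbb E\bar v_n^{\,4/d})^{1/2}\le C^{bn+1}\rho^{n/2}.$$

This is summable for small $b$. As in Theorem 2, $t^be(X_t)\le C\sum_nW_n^b\bar v_n^{\,2/d}$, so $e_t\le Ct^{-b}$. With Theorem 1, this gives $ACR_t=\Theta(\ln t/t)$.

**Step 6: the hitting time.** Under (11), choose $\delta$ so that $q<1$. Let $w=c\varepsilon^{d/2}$, with $c$ so small that $\bar v\le w$ implies error at most $\varepsilon$. Put $I_n=\mathbf 1\{\bar v_n>w\}$. Since $I_{n+1}\le I_n$, (16) gives

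$$\mathbb E[U_{n+1}I_{n+1}]\le q\,\mathbb E[U_nI_n]+C\,\mathbb E[R_n^aI_n].$$

By Hölder's inequality, (15) and (13),

$$\mathbb E[R_n^aI_n]\le C(\mathbb EI_n)^c\le C\min(1,\rho^n/w)^c.$$

These bounds sum to $O(\ln(1/w))$. As $R_n\ge1$ and $q<1$,

$$\mathbb ET_\varepsilon\le C\sum_n\mathbb E[(1+U_n)I_n]=O(\ln(1/\varepsilon)).$$

Conversely, Lemma 1(3) shows that the mean of $(\min_iv(x_i))^{-1/2}$ grows by at most a constant factor per generation. Thus $\Pr(T_\varepsilon\le t)\le C^{t+1}\varepsilon^{d/4}$, which gives $\mathbb ET_\varepsilon=\Omega(\ln(1/\varepsilon))$. ∎

Theorems 2 and 4 give an exponential separation between one and two parents on every smooth strongly convex function. They also show that a logarithmic expected hitting time can coexist with a sublinear ACR.

## 7. Relationship between the Exponents and the Dimension

The equation for $\beta$ gives $\beta<1+2/d$ for every learning rate. As $\tau\to0$, $\beta$ tends to $2/d$, the exponent of pure random search. With one parent, self-adaptation therefore improves the exponent of the expected error by less than one.

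For the common choice $\tau=1/\sqrt d$ we have $s=d$. Theorem 2 then gives the following rounded values.

| $d$ | Error exponent $\beta$ | Hitting-time exponent $\frac d2e^{-d/2}$ | Run exponent $\alpha$ |
|---|---|---|---|
| 2 | 1.52 | 0.37 | 0.55 |
| 3 | 1.39 | 0.33 | 0.76 |
| 5 | 1.30 | 0.21 | 0.92 |
| 10 | 1.19 | 0.034 | 0.993 |

Writing $G(1+z)=z+e^{-d/2}e^{dz^2/2}$ shows that, as $d\to\infty$,

$$1-\alpha\sim e^{-d/2},\qquad 1+2/d-\beta\sim e^{-d/2}.$$

The run exponent is thus far from one in low dimension and exponentially close to one in high dimension, where the difference would be hard to observe. The expected error remains polynomial, with exponent tending to one.

For the same learning rate, condition (11) holds for two parents whenever $d\ge3$, and for one hundred parents whenever $d\ge10$.

## 8. Conclusions

Elitist EP with log-normal self-adaptation has a sublinear ACR on smooth strongly convex functions, whatever its population size. With one parent and at least two offspring, one explicit function determines the exponents of the expected error, the expected hitting time and almost every run. The algorithm fails to converge linearly in all three senses. Several parents restore a logarithmic expected hitting time under the conditions of Theorem 4. Shrinking the step size after a failure gives the single-parent algorithm a linear ACR.

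These results are asymptotic at fixed dimension, and the constants have not been optimized. The exact error exponent for several parents, the sharp form of condition (11), and the hitting time of $(\mu+\mu)$ EP remain open.
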